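\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{parskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Padm}{\mathcal{P}_{\mathrm{adm}}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\proofin}[1]{\noindent\textit{Proof: Appendix~\ref{#1}.}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{algo}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
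\numberwithin{equation}{section}

\begin{document}

\title{A Sharp Noise Threshold for Computing Regression Bounds
with a Fixed Number of MNAR Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When covariates are missing not at random and are only known to lie in given
intervals, the sharp bounds on a least-squares coefficient solve a non-convex
problem. We study when these bounds can be estimated in polynomial time, for
the coefficient of a fully observed exposure in a regression with $p$ complete
controls and a fixed number $m\ge2$ of incomplete controls. We assume moment
bounds, uniform positive-definiteness and known ranges for $2m+1$ coefficients.
The answer depends on two numbers. The first, $q$, bounds a weighted fraction
of incomplete rows. The second, $\nu$, compares the range of the fitted values
over all imputations with the noise in the exposure and the response, measured
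through their conditional densities. If $\nu+q/2<1$, a polynomial-time
imputation algorithm estimates the sharp bounds, without any model for the
missingness mechanism. With bounded fourth moments its error is
$n^{-1/2}+p/n$, up to logarithms. If $\nu+q/2>1$, no polynomial-time estimator
attains a certain constant accuracy over the corresponding class of laws,
unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Without densities, the algorithm
gives outer bounds with an explicit excess.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}
\label{sec:intro}

If covariates may be missing not at random (MNAR), the observed-data law
generally determines only a set of regression coefficients. An analyst
interested in one exposure wants the smallest and largest values of its
coefficient over this set. These sharp bounds are the values of non-convex
programs, and their computation has been an obstacle since the work of
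\citet{HMPS2003} and \citet{HM2006}.

With an interval response and complete covariates, the identified set is convex
and has an explicit support function \citep{BM2008}. With interval covariates,
\citet{BMM2011} reduce the test of one candidate coefficient vector to a convex
problem. To bound a coefficient one must still search over candidates, and a
grid search is exponential in the number of regressors. \citet{FP2026} extend
the support-function characterization to conditional moment models.
\citet{CAH2013} show that basic questions about the set of least-squares fits
to general interval data are intractable, and \citet{Schollmeyer2021} gives
computable bounds for simple regression. \citet{Verchand2026} study
computational limits for a different missing-data problem, the recovery of a
true parameter under MNAR contamination.

Our starting point is \citet{Dunias2026}. That paper bounds the Hausdorff
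distance between the identified set and the set of fits to all completions of
the sample, at order $p/\sqrt n$ for fixed envelope constants. To explore the
completions, it adapts the Hadamard designs of \citet{BC2023} and proposes
heuristic conditions for their accuracy. It notes that the resulting error is
not well controlled in general. This leaves the question of which conditions on
the data make the sharp bounds computable.

We answer this question for the coefficient of a fully observed exposure, with
any number $p$ of complete controls and a fixed number $m$ of incomplete ones.
Throughout, we assume moment bounds, uniform positive-definiteness and known
ranges for $2m+1$ coefficients. The conditions involve a weighted fraction $q$
of incomplete rows and an imputation-to-noise ratio $\nu$, defined in
Section~\ref{sec:model}.

There are three contributions. First, if $\nu+q/2<1$, the sharp bounds can be
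estimated with $O(pn^{m+3/2})$ operations, under any pattern of co-missingness.
With bounded fourth moments the error is $n^{-1/2}+p/n$ up to logarithms, so
the rate is nearly parametric for $p$ up to $\sqrt n$. Second, the line
$\nu+q/2=1$ cannot be moved. For every $m\ge2$ and every pair $(\nu,q)$ above
it, estimation to a constant accuracy is NP-hard under randomized reductions.
We also show that the dependence on $m$ cannot be made polynomial in general.
Third, when the exposure or the response has no density, adding artificial
noise gives outer bounds in polynomial time, with an excess bounded by a
product of two mean imputation ranges.

The main step is an inequality for the maximum of a product of two residuals
over a convex set (Lemma~\ref{lem:super}). It shows that worst-case imputation
removes at most half of the bilinear coupling between the two residuals. The
densities control the remaining curvature. Below the line, a rotation of
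coordinates then makes the problem convex--concave in all coefficients of the
complete controls.

Several general ideas are borrowed. That noise can make a hard problem
tractable is the theme of smoothed analysis \citep{ST2004}. That strong
bilinear coupling can regularize a non-convex minimax problem is the
interaction dominance of \citet{Grimmer2023}. Our recursion is analysed by
standard stochastic approximation \citep{NJLS2009}. The lower bound uses a
hardness result for set splitting \citep{Guruswami2004,SZ2022}, and it exploits
two competing states just beyond a threshold, as do reductions for spin systems
\citep{Sly2010}.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:results} states
the results on both sides of the threshold, and Section~\ref{sec:saddle}
develops the saddle-point representation and the algorithm. All proofs are in
Appendices~\ref{app:saddle}--\ref{app:hard}.

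\section{Mathematical formulation}
\label{sec:model}

\subsection{Observed data and admissible completions}

Let $Y\in\R$ be the response, $D\in\R$ the exposure, $C\in\R^p$ the complete
controls and $X\in\R^m$ the incomplete controls, with $p,m\ge1$. An intercept,
if present, is a coordinate of $C$. The data are $n$ independent copies of
$O=(D,Y,C,\Xb)$, where $\Xb=\prod_j\Xb_j$ is a compact box containing $X$.

In the missing-data model, $\Xb_j=\{X_j\}$ when $X_j$ is recorded, and $\Xb_j$
is a prespecified interval $I_j$ otherwise. Brackets that vary between rows are
also allowed. We write $|\Xb_j|$ for the length of $\Xb_j$ and $\chi$ for the
indicator that $\Xb$ is not a single point.

The class $\Padm$ consists of all laws of $(O,X)$ that have the observed
marginal and satisfy $X\in\Xb$ almost surely. It is convex. Any measurable rule
for choosing a point of $\Xb$, possibly randomized, defines an element of
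$\Padm$.

\subsection{Population target and assumptions}

For $P\in\Padm$, consider the two least-squares projections
\begin{equation}
\begin{aligned}
 D&=\alpha_C(P)^TC+\alpha(P)^TX+e_D,\\
 Y&=\theta(P)D+\beta_C(P)^TC+\beta(P)^TX+e_Y,
\end{aligned}
\label{eq:projections}
\end{equation}
and put $s(P)=\E_P[e_D^2]$. The identified set for the coefficient of $D$ is an
interval with endpoints
\[
 \theta_-=\inf_{P\in\Padm}\theta(P),\qquad
 \theta_+=\sup_{P\in\Padm}\theta(P).
\]

\begin{assumption}[Moments and uniform positive-definiteness]
\label{ass:moments}
Let $W=(D,C,X)$ and $Z=(D,Y,C,X)$. There are $\kappa>0$ and $K\ge1$ such that,
for every $P\in\Padm$,
\[
 \E_P[WW^T]\succeq\kappa I,\qquad \E_P[ZZ^T]\preceq KI,\qquad
 \E_P[\norm Z^2ZZ^T]\preceq K(p+m)I.
\]
\end{assumption}

Let $K_4=\sup_P\sup_{\norm e=1}\E_P[(e^TZ)^4]$. The assumption implies
$K_4\le K(p+m)$. Its last condition holds, for a suitable $K$, if $K_4$ is
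bounded. It also follows from the second condition if $\norm Z^2=O(p+m)$.

\begin{assumption}[Coefficient ranges]
\label{ass:ranges}
A compact interval $T\subseteq[-K,K]$ and boxes
$\Acal=\prod_j[-\bar\alpha_j,\bar\alpha_j]$ and
$\Bcal=\prod_j[-\bar\beta_j,\bar\beta_j]$ in $[-K,K]^m$ are given, such that
$\theta(P)\in T$, $\alpha(P)\in\Acal$ and $\beta(P)\in\Bcal$ for every
$P\in\Padm$.
\end{assumption}

Such ranges always exist after enlarging $K$, since the coefficient vectors
in~\eqref{eq:projections} have norm at most $\sqrt{K/\kappa}$. Tighter ranges
give a smaller value of $\nu$ below. In a given row, imputation can move the
fitted exposure and the fitted response over intervals of length at most
\[
 w_D=\sum_j\bar\alpha_j|\Xb_j|,\qquad w_Y=\sum_j\bar\beta_j|\Xb_j|.
\]

Let $L_Y$ be the essential supremum of the conditional density of $Y$ given
$(D,C,\Xb)$. Let $L_{D,t}$ be that of the conditional density of $D$ given
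$(Y-tD,C,\Xb)$. These random variables are set to $\infty$ when there is no
density, and $0\cdot\infty=0$. In particular, no density is needed on complete
rows. For a random variable $G\ge0$, define the weighted mean
\[
 \Eb[G]=\sup_{e\ne0}\frac{\E[G\,(e^TC)^2]}{\E[(e^TC)^2]}.
\]
It is at most $\operatorname{ess\,sup}\E[G\mid C]$, and it equals $\E[G]$ if
$G$ is independent of $C$.

\begin{assumption}[Noise and missingness levels]
\label{ass:noise}
For some $h_D,h_Y\in(0,\infty)$ and $q\in(0,1]$,
\[
 \sup_{t\in T}\Eb[L_{D,t}\,w_Y]\le h_D,\qquad
 \Eb[L_Y\,w_D]\le h_Y,\qquad \Eb[\chi]\le q.
\]
The imputation-to-noise ratio is $\nu=\sqrt{h_Dh_Y}$.
\end{assumption}

The ratio $\nu$ does not depend on the units of measurement. Given the ranges,
Assumption~\ref{ass:noise} concerns only the observed-data law. It does not
remove any completion from $\Padm$.

\begin{remark}[Gaussian errors]
Suppose that $D=g_1(C,X)+\sigma_D\varepsilon_1$ and
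$Y=\theta_0D+g_2(C,X)+\sigma_Y\varepsilon_2$, where
$(\varepsilon_1,\varepsilon_2)$ is standard normal and independent of
$(C,X,\Xb)$. Missingness may depend arbitrarily on $(C,X)$. If
$|t-\theta_0|\le\sigma_Y/\sigma_D$ on $T$, conditioning further on $X$ gives
$L_Y\le(\sqrt{2\pi}\sigma_Y)^{-1}$ and $L_{D,t}\le(\sqrt\pi\sigma_D)^{-1}$.
Hence one may take
\[
 \nu\le0.48\sqrt{\frac{\Eb[w_D]}{\sigma_D}\,\frac{\Eb[w_Y]}{\sigma_Y}}.
\]
For example, let three controls each be missing with probability at most $0.1$
given $C$, with intervals of length $4$. If Assumption~\ref{ass:ranges} holds
with $\bar\alpha_j=\sigma_D$ and $\bar\beta_j=\sigma_Y$, then
$\nu+q/2\le0.73$. The region below the threshold therefore includes wide
intervals and appreciable missingness.
\end{remark}

\section{The threshold for estimating the sharp bounds}
\label{sec:results}

In this section an estimator may use the constants and ranges in
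Assumptions~\ref{ass:moments}--\ref{ass:noise}.

\subsection{Finite-sample bounds below the threshold}

\begin{theorem}[Polynomial-time estimation]
\label{thm:upper}
Suppose Assumptions~\ref{ass:moments}--\ref{ass:noise} hold with
\[
 \nu+q/2<1.
\]
There is a constant $c$, depending only on $(m,\kappa,K,h_D,h_Y,q)$, with the
following property. For $\delta\in(0,1/2)$ and $n\ge c\log(n/\delta)$,
Algorithm~\ref{alg:main} uses at most $c\,p\,n^{m+3/2}$ arithmetic operations
and, with probability at least $1-\delta$,
\begin{equation}
 \max\bigl\{|\widehat\theta_+-\theta_+|,\,|\widehat\theta_--\theta_-|\bigr\}
 \le r_n(\delta):=c\left\{\sqrt{\frac{K_4\log(n/\delta)}n}
       +\frac{p\log(n/\delta)}n\right\}.
 \label{eq:rate}
\end{equation}
\end{theorem}
\proofin{app:upper}

Since $K_4\le K(p+m)$, any fixed accuracy is reached with $O(p\log p)$
observations, in time polynomial in $p$. If $K_4$ is bounded, the dimension
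enters only through the second term of~\eqref{eq:rate}.

\subsection{Hardness above the threshold}

For the lower bounds, an estimator is a randomized algorithm that can request
independent observations and read their binary digits. Reading counts towards
its running time.

\begin{theorem}[Sharpness of the threshold]
\label{thm:lower}
Fix $m\ge2$, $\nu>0$ and $q\in(0,1]$ with
\[
 \nu+q/2>1.
\]
There are $\eta>0$ and $\kappa,K,T,\Acal,\Bcal$, none depending on $p$, for
which the following holds. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no
estimator running in time polynomial in $p$ satisfies
$|\widehat\theta_+-\theta_+|\le\eta$ with probability at least $2/3$ for every
$p$ and every law obeying Assumptions~\ref{ass:moments}--\ref{ass:noise} with
$h_D=h_Y=\nu$. This remains true in the missing-data model with $I_j=[-1,1]$,
bounded $D$ and $Y$, and at most one missing entry per row.
\end{theorem}
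\proofin{app:lower}

The obstruction is computational. Without a limit on time, polynomially many
observations suffice on both sides of the line (Remark~\ref{rem:information}).

The exponent in the running time of Theorem~\ref{thm:upper} grows with $m$. The
next result rules out a fully polynomial bound, however small $\nu$ and $q$ are.

\begin{proposition}[Many incomplete controls]
\label{prop:many}
Fix $\nu>0$ and $q\in(0,1]$, and let $p=1$. There are $\kappa$ and $K$ such
that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no estimator running in time
polynomial in $(m,1/\eta)$ satisfies $|\widehat\theta_+-\theta_+|\le\eta$ with
probability at least $2/3$ for all $m$ and $\eta$, and all laws and ranges
obeying Assumptions~\ref{ass:moments}--\ref{ass:noise} with $h_D=h_Y=\nu$.
\end{proposition}
\proofin{app:many}

\subsection{Outer bounds without densities}

If Assumption~\ref{ass:noise} fails, or holds only above the threshold, the
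analyst can add noise. This can only widen the bounds, and by a known amount.

\begin{corollary}[Outer bounds]
\label{cor:outer}
Suppose Assumptions~\ref{ass:moments} and~\ref{ass:ranges} hold. Let positive
numbers $\bar w_D\ge\max\{\E[w_D],\Eb[w_D]\}$ and
$\bar w_Y\ge\max\{\E[w_Y],\Eb[w_Y]\}$ be given, and put
$\varepsilon=\bar w_D\bar w_Y$. There is an estimator with the sample-size
requirement and running time of Theorem~\ref{thm:upper} such that, with
probability at least $1-\delta$, both $\widehat\theta_+-\theta_+$ and
$\theta_--\widehat\theta_-$ lie in
\[
 \bigl[-r_n(\delta),\ \varepsilon/\kappa+r_n(\delta)\bigr].
\]
If a bound $\Eb[L_Yw_D]\le h_Y$ is also given, the same holds with
$\varepsilon=h_Y\bar w_Y^2$. The constant $c$ now depends on $m$, $\kappa$, $K$
and the given bounds.
\end{corollary}
\proofin{app:outer}

The second statement covers a binary exposure with a continuous response. For
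fixed intervals, ranges and density bounds, the two values of $\varepsilon$ are
of second and third order in the missingness rate.

\begin{table}[ht]
\centering
\caption{Estimation of $\theta_\pm$ for fixed $m\ge2$ under
Assumptions~\ref{ass:moments} and~\ref{ass:ranges}. Logarithms are omitted.}
\begin{tabular}{ll}
\toprule
Condition & Guarantee in polynomial time\\
\midrule
$\nu+q/2<1$ & sharp bounds, with error $\sqrt{K_4/n}+p/n$\\
$\nu+q/2>1$ & constant worst-case error, unless
 $\mathrm{NP}\subseteq\mathrm{BPP}$\\
Density for $Y$ only & outer bounds, with excess at most
 $h_Y\bar w_Y^2/\kappa$\\
No density & outer bounds, with excess at most $\bar w_D\bar w_Y/\kappa$\\
\bottomrule
\end{tabular}
\end{table}

\section{Saddle-point representation and adaptive imputation}
\label{sec:saddle}

Assume the conditions of Theorem~\ref{thm:upper} throughout this section.
Multiplying $Y$, $T$ and $\Bcal$ by $(h_Y/h_D)^{1/2}$, and enlarging $K$, we
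may suppose that $h_D=h_Y=\nu$. Put
\[
 \mu=\kappa(1-\nu-q/2)>0,\qquad \rho=K^2\sqrt{2m+3}/\mu.
\]

\subsection{Curvature of the worst-case residual product}

We separate the $2m+1$ coefficients
$\zeta=(t,\alpha,\beta)\in T\times\Acal\times\Bcal$ from the $2p$ coefficients
$\gamma=(\gamma_D,\gamma_Y)$ of the complete controls. For an imputation
$x\in\Xb$, the two residuals are
\[
 a(x)=D-\gamma_D^TC-\alpha^Tx,\qquad r(x)=Y-tD-\gamma_Y^TC-\beta^Tx.
\]
Define
\begin{equation}
 \Lambda_\zeta(\gamma)=\E\Bigl[\max_{x\in\Xb}a(x)r(x)\Bigr]
 =\max_{P\in\Padm}\E_P[a(X)r(X)].
 \label{eq:Lambda}
\end{equation}
The second equality follows by choosing a measurable maximizer $x^*$. We write
$a^*=a(x^*)$ and $r^*=r(x^*)$. The function $\Lambda_\zeta$ is the support
function of the Aumann expectation of the least-squares score, as in
\citet{BMM2011}, evaluated in the direction $(1,-\gamma_D,-\alpha)$.

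For a function $F$ on the plane, write
$\Delta_hF(y)=F(y+h)+F(y-h)-2F(y)$. In a complete row, the product of the
residuals has mixed derivative one. The next lemma shows that at least half of
this survives the maximization in an incomplete row.

\begin{lemma}[Supermodularity]
\label{lem:super}
Let $\mathcal Z\subset\R^2$ be non-empty, compact and convex, and let
$F(a,r)=\max_{z\in\mathcal Z}(a+z_1)(r+z_2)$. Then $F(a,r)-ar/2$ is
supermodular. Consequently, for every $d\in\R$,
\begin{equation}
 \Delta_{(d,-d)}F\le\Delta_{(d,0)}F+\Delta_{(0,d)}F-d^2.
 \label{eq:anti}
\end{equation}
\end{lemma}
\proofin{app:super}

The function $\Lambda_\zeta$ is convex in each of $\gamma_D$ and $\gamma_Y$
separately, so a direct search over $\gamma_Y$ maximizes a convex function.
Concavity appears in the coordinates
\[
 \gamma_D=u+v,\qquad\gamma_Y=u-v.
\]

\begin{proposition}[Convex--concave structure]
\label{prop:saddle}
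For every $\zeta$, the function $\Lambda_\zeta-\mu\norm u^2$ is convex in $u$
and $\Lambda_\zeta+\mu\norm v^2$ is concave in $v$. Hence $\Lambda_\zeta$ has a
unique saddle point $\gamma_\zeta$, with value
$S(\zeta)=\min_u\max_v\Lambda_\zeta$. With
$\Psi(\gamma)=(\E[a^*C],\E[r^*C])$, every $\gamma$ satisfies
\begin{align}
 \Psi(\gamma)^T(\gamma-\gamma_\zeta)&\le-\mu\norm{\gamma-\gamma_\zeta}^2,
 \label{eq:monotone}\\
 |\Lambda_\zeta(\gamma)-S(\zeta)|&\le4K\norm{\gamma-\gamma_\zeta}^2.
 \label{eq:quadratic}
\end{align}
Moreover, $\norm{\gamma_\zeta}\le\rho$, and $S$ is Lipschitz with a constant
depending only on $(m,K,\mu)$.
\end{proposition}
\proofin{app:curvature}

\subsection{Representation of the sharp bounds}

The saddle values determine the upper bound through an optimization in $2m+1$
variables.

\begin{proposition}[Exact representation]
\label{prop:representation}
\begin{equation}
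 \theta_+=\max_{t\in T,\ \beta\in\Bcal}
 \left[t+\frac1\kappa\min\Bigl\{0,\ \min_{\alpha\in\Acal}
 S(t,\alpha,\beta)\Bigr\}\right].
 \label{eq:representation}
\end{equation}
\end{proposition}
\proofin{app:representation}

\subsection{The adaptive imputation algorithm}

By~\eqref{eq:monotone}, the saddle point can be found by a simple recursion.
Each new row is imputed so as to maximize the product of its current residuals.
Both regressions then receive an ordinary online least-squares update.

\begin{algo}[Adaptive imputation]
\label{alg:main}
Take a product grid in $T\times\Acal\times\Bcal$ with mesh at most $n^{-1/2}$
and $N_{\mathrm{grid}}=O(n^{m+1/2})$ points. Let $J$ be the smallest odd
integer with $J\ge8\log(2N_{\mathrm{grid}}/\delta)$. Form $J$ disjoint blocks
of $2n_0$ rows, where $n_0=\lfloor n/(2J)\rfloor$.
\begin{enumerate}
\item For each grid point $\zeta$ and each block, start from $\gamma=0$. For
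$i=1,\ldots,n_0$, choose $x\in\Xb$ maximizing $a(x)r(x)$ in row $i$ of the
block, and set
\[
 \gamma\leftarrow\operatorname{Proj}_\rho
 \Bigl\{\gamma+\frac1{\mu i}(a_i^*C_i,\ r_i^*C_i)\Bigr\},
\]
where $\operatorname{Proj}_\rho$ projects on the centered ball of radius $\rho$.
\item With $\gamma$ frozen, average $\max_xa(x)r(x)$ over the other $n_0$ rows
of the block. Let $\widehat S(\zeta)$ be the median of the $J$ averages.
\item Obtain $\widehat\theta_+$ from~\eqref{eq:representation}, with
$\widehat S$ in place of $S$ and all optimizations restricted to the grid.
Obtain $-\widehat\theta_-$ in the same way from $-Y$ and $-T$.
\end{enumerate}
\end{algo}

The maximization in a row reduces to a quadratic in one variable on each edge
of the box. As in the covariate-level design of \citet{Dunias2026}, the number
of factors depends only on $m$. Here the factors are coefficients, and each row
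receives its own imputation, so the admissible completions are not restricted.

\section{Discussion}
\label{sec:discussion}

For a fully observed exposure and a fixed number $m\ge2$ of incomplete
controls, the line $\nu+q/2=1$ separates tractable from intractable classes of
observed-data laws. Each term has a direct meaning. The normal equations supply
one unit of curvature, incomplete rows remove at most $q/2$ of it, and the
reaction of the worst-case imputations to the fit removes at most $\nu$. The
laws in Theorem~\ref{thm:lower} come arbitrarily close to both losses at once.

The lower bound is a worst-case statement. Its controls are allowed fourth
moments that grow with $p$, and its recorded values of $X$ lie outside the
intervals for the missing values, which the model permits. Narrower classes,
such as Gaussian controls, may be tractable beyond the line. We do not treat
the line itself, and the lower bound says nothing about $m=1$.

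The algorithm needs valid coefficient ranges and constants, and its grid is
practical only for small $m$. For a binary exposure we obtain outer bounds
only. Exact bounds in that case, the coefficient of an incomplete covariate,
and generalized linear models are left open.

\appendix

\section{Proofs for the Saddle-Point Representation}
\label{app:saddle}

Write $\Sigma=\E[CC^T]$, so that $\kappa I\preceq\Sigma\preceq KI$.

\subsection{Proof of Lemma~\ref{lem:super}}
\label{app:super}

After translating $\mathcal Z$, it suffices to show that, for $d_1,d_2\ge0$,
\begin{equation}
 F(0,0)+F(d_1,d_2)-F(d_1,0)-F(0,d_2)\ge d_1d_2/2.
 \label{eq:mixed}
\end{equation}
Let $z$ attain $F(d_1,0)$, let $z'$ attain $F(0,d_2)$, and put $y=z'-z$. For
$\tau\in[0,1]$, the points $z+\tau y$ and $z'-\tau y$ belong to $\mathcal Z$.
Use the first as a candidate for $F(0,0)$ and the second for $F(d_1,d_2)$. The
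left side of~\eqref{eq:mixed} is then at least
\begin{align*}
 &d_1d_2-\tau y_1d_2+(1-\tau)d_1y_2-2\tau(1-\tau)y_1y_2\\
 &\qquad=\tfrac12d_1d_2+\tfrac12(d_1-2\tau y_1)\{d_2+2(1-\tau)y_2\}.
\end{align*}
If $2y_1>d_1$, take $\tau=d_1/(2y_1)$, and the last product vanishes. Otherwise
take $\tau=1$, and it is non-negative. This proves~\eqref{eq:mixed}.

Let $G=F-ar/2$. Since~\eqref{eq:anti} is even in $d$, take $d\ge0$.
Supermodularity gives
\begin{align*}
 G(a+d,r-d)+G(a,r)&\le G(a+d,r)+G(a,r-d),\\
 G(a-d,r+d)+G(a,r)&\le G(a-d,r)+G(a,r+d).
\end{align*}
Adding these yields $\Delta_{(d,-d)}G\le\Delta_{(d,0)}G+\Delta_{(0,d)}G$. The
function $ar/2$ has second difference $-d^2$ in direction $(d,-d)$ and zero
along the axes. This gives~\eqref{eq:anti}.\qed

\subsection{Proof of Proposition~\ref{prop:saddle}}
\label{app:curvature}

By~\eqref{eq:Lambda} and the uniform bound on second moments, $\Lambda$ is
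finite and locally Lipschitz in $(\zeta,\gamma)$. Fix $\zeta$ and omit it from
the notation. In each row, let $F$ be the function of Lemma~\ref{lem:super}
for $\mathcal Z=\{-(\alpha^Tx,\beta^Tx):x\in\Xb\}$. Then
\[
 \Lambda(\gamma)=\E[F(D-\gamma_D^TC,\ Y-tD-\gamma_Y^TC)].
\]
All second differences of $F$ below are taken at this random point.

\emph{Step 1: curvature along the axes.}
Let $\phi$ be a convex function on $\R$ whose slopes lie in an interval of
length $w$. Then
\[
 \phi(y+d)+\phi(y-d)-2\phi(y)=\int(|d|-|y-y'|)_+\,\phi''(dy').
\]
This expression is non-negative, and its integral over $y$ is at most $d^2w$.

The function $F$ is convex in its first argument, with slopes in an interval of
length at most $w_Y$. Take $d=e^TC$ and condition on $(Y-tD,C,\Xb)$. This fixes
$d$, $F$ and the second argument, while the first argument has density at most
$L_{D,t}$. Treating the second argument in the same way, conditionally on
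$(D,C,\Xb)$, we get
\begin{equation}
\begin{aligned}
 \E[\Delta_{(d,0)}F]&\le\E[d^2L_{D,t}w_Y]\le\nu\,e^T\Sigma e,\\
 \E[\Delta_{(0,d)}F]&\le\E[d^2L_Yw_D]\le\nu\,e^T\Sigma e.
\end{aligned}
\label{eq:axes}
\end{equation}

\emph{Step 2: convexity and concavity.}
For each $x$, the function $a(x)r(x)-(u^TC)^2$ is affine in $u$. Hence
$\Lambda-u^T\Sigma u$ is convex in $u$, and so is $\Lambda-\mu\norm u^2$.

In a complete row, $\Delta_{(d,-d)}F=-2d^2$ and the axis differences vanish.
Together with~\eqref{eq:anti}, this gives in every row
\[
 \Delta_{(d,-d)}F\le\Delta_{(d,0)}F+\Delta_{(0,d)}F-(2-\chi)d^2.
\]
By~\eqref{eq:axes}, the second difference of $\Lambda$ in $v$ with increment
$e$ is at most
\[
 (2\nu-2+q)\,e^T\Sigma e\le-2\mu\norm e^2.
\]
Thus $\Lambda+\mu\norm v^2$ is continuous and midpoint concave in $v$, hence
concave. A finite function that is strongly convex--concave has a saddle point
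\citep[Section~37]{Rockafellar1970}, and it is unique.

\emph{Step 3: smoothness.}
Let $g=-(\E[r^*C],\E[a^*C])$ and $e=(e_D,e_Y)$. Keeping the maximizer at
$\gamma$ fixed gives
\begin{equation}
 \Lambda(\gamma\pm e)\ge\Lambda(\gamma)\pm g^Te-\tfrac12K\norm e^2.
 \label{eq:below}
\end{equation}
The function $F-ar$ is a maximum of affine functions, so it is convex.
Therefore
\[
 \Delta_{(d_1,d_2)}F\le\tfrac12\Delta_{(2d_1,0)}F
 +\tfrac12\Delta_{(0,2d_2)}F+2d_1d_2.
\]
By~\eqref{eq:axes} and $\nu<1$, it follows that
$\Lambda(\gamma+e)+\Lambda(\gamma-e)-2\Lambda(\gamma)\le3K\norm e^2$.
Combining this with~\eqref{eq:below},
\begin{equation}
 |\Lambda(\gamma+e)-\Lambda(\gamma)-g^Te|\le4K\norm e^2.
 \label{eq:smooth}
\end{equation}
So $\Lambda$ is differentiable with gradient $g$, whichever maximizer is used.
The gradient vanishes at the saddle point, which proves~\eqref{eq:quadratic}.

\emph{Step 4: monotonicity.}
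Use the coordinates $(u,v)$, and let $(u_0,v_0)$ be the saddle point. Put
$\omega=\norm{u-u_0}^2+\norm{v-v_0}^2=\norm{\gamma-\gamma_\zeta}^2/2$. By Step~2,
\[
 \nabla_u\Lambda^T(u-u_0)-\nabla_v\Lambda^T(v-v_0)
 \ge\Lambda(u,v_0)-\Lambda(u_0,v)+\mu\omega\ge2\mu\omega.
\]
Here $\nabla_u\Lambda=-\E[(a^*+r^*)C]$ and $\nabla_v\Lambda=\E[(a^*-r^*)C]$.
The left side therefore equals $-\Psi(\gamma)^T(\gamma-\gamma_\zeta)$, which
proves~\eqref{eq:monotone}. At $\gamma=0$ we have
$\norm{\Psi(0)}^2\le K\E[a^{*2}+r^{*2}]\le(2m+3)K^4$, so
$\norm{\gamma_\zeta}\le\rho$.

Finally, let $(u,v)$ and $(u',v')$ be the saddle points for $\zeta$ and
$\zeta'$. Then
$S(\zeta)-S(\zeta')\le\Lambda_\zeta(u',v)-\Lambda_{\zeta'}(u',v)$.
By~\eqref{eq:Lambda}, Cauchy--Schwarz and the bound $\rho$, this is at most
$\norm{\zeta-\zeta'}$ times a constant depending only on $(m,K,\mu)$.\qed

\subsection{Proof of Proposition~\ref{prop:representation}}
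\label{app:representation}

\emph{Lower bound.}
Fix $P\in\Padm$ and $\alpha\in\Acal$, and take
$\zeta=(\theta(P),\alpha,\beta(P))$. The function $\E_P[a(X)r(X)]$ is at most
$\Lambda_\zeta$. It equals $u^T\Sigma u-v^T\Sigma v$ plus an affine function,
so its saddle point is its stationary point. There $\E_P[r(X)C]=0$, which
forces $\gamma_Y=\beta_C(P)$ and $r(X)=e_Y$. Since $e_Y$ is orthogonal to
$(D,C,X)$, the saddle value is zero. Hence $S(\zeta)\ge0$ for every $\alpha$,
and the right side of~\eqref{eq:representation} is at least $\theta(P)$.

\emph{Upper bound.}
Fix $(t,\beta)$ and put $V_t=\sup_P\{\theta(P)-t\}s(P)$. We claim that
\begin{equation}
 \min_{\alpha\in\Acal}S(t,\alpha,\beta)\le V_t.
 \label{eq:claim}
\end{equation}
Use the coordinates $b=\gamma_D+\gamma_Y=2u$ and $\gamma_Y$, and set
\[
 \Gamma(b,\alpha;\gamma_Y)=\Lambda_{(t,\alpha,\beta)}(b-\gamma_Y,\gamma_Y).
\]
This function is convex in $(b,\alpha)$, because $a(x)r(x)$ is affine in these
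variables. It is strongly concave in $\gamma_Y$, because only $v$ moves when
$b$ is fixed. Also $S(t,\alpha,\beta)=\min_b\max_{\gamma_Y}\Gamma$.

By strong concavity, there is $R$ such that $\Gamma(0,0;\gamma_Y)\le V_t$ for
$\norm{\gamma_Y}>R$. Let
$\mathcal G=\{b:\norm b\le R+\sqrt{K/\kappa}\}\times\Acal$. The minimax theorem
of \citet{Sion1958} applies to a continuous convex--concave function on a
product of convex sets, one of which is compact. It gives
\[
 \min_\alpha S(t,\alpha,\beta)\le\min_{\mathcal G}\sup_{\gamma_Y}\Gamma
 =\sup_{\gamma_Y}\min_{\mathcal G}\Gamma.
\]
It remains to bound $\min_{\mathcal G}\Gamma$ for $\norm{\gamma_Y}\le R$.

The quantity $\E_P[a(X)r(X)]$ is affine in $(b,\alpha)$. It is also linear in
$\E_P[ZZ^T]$, which ranges over a convex set. A second use of the minimax
theorem gives
\[
 \min_{\mathcal G}\Gamma=\sup_P\min_{\mathcal G}\E_P[a(X)r(X)].
\]
For given $P$, the point $(\alpha_C(P)+\gamma_Y,\alpha(P))$ lies in
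$\mathcal G$ and makes $a(X)=e_D$. By~\eqref{eq:projections},
\[
 \E_P[e_Dr(X)]=\{\theta(P)-t\}s(P).
\]
This proves~\eqref{eq:claim}.

Since $s(P)\ge\kappa$, we have $V_t\le-\kappa(t-\theta_+)$ for $t>\theta_+$.
The bracket in~\eqref{eq:representation} is thus at most $\theta_+$ for such
$t$. For $t\le\theta_+$ it is at most $t$.\qed

\begin{remark}[Estimation without a time limit]
\label{rem:information}
The second minimax step does not use Assumption~\ref{ass:noise}. With the
orthogonality of $e_Y$, it shows under Assumptions~\ref{ass:moments}
and~\ref{ass:ranges} alone that
\[
 \theta_+=\max_{t,\beta,\gamma_Y}
 \Bigl[t+\kappa^{-1}\min\bigl\{0,\min_{\alpha,\gamma_D}
 \Lambda_\zeta(\gamma)\bigr\}\Bigr],
\]
where $\gamma_D$ and $\gamma_Y$ range over the ball of radius
$\sqrt{K/\kappa}$. For fixed $m$, an $n^{-1/2}$-net of this domain has
$\exp\{O(p\log n)\}$ points. Median-of-means estimates of $\Lambda$ on the net
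give error $O(\sqrt{K_4\,p\log n/n})$ with probability at least $2/3$, provided
$n$ exceeds a constant multiple of $p\log n$.
\end{remark}

\section{Proofs for the Estimator}

Below, $c$ denotes constants that may change from line to line and have the
dependence allowed in the statement being proved.

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\emph{Accuracy.}
Fix a grid point $\zeta$ and a block. For fixed $\gamma$ with
$\norm\gamma\le\rho$, the maximizing imputation defines a law in $\Padm$. Under
this law, $a^*$ and $r^*$ are linear forms in $Z$ whose coefficient vectors
have norm at most $c$. Assumption~\ref{ass:moments} gives
\begin{equation}
 \E[(a^{*2}+r^{*2})\norm C^2]\le cp,\qquad \E[(a^*r^*)^2]\le cK_4.
 \label{eq:variance}
\end{equation}

Let $\gamma^{(i)}$ be the iterate before row $i$ and put
$\epsilon_i=\E\|\gamma^{(i)}-\gamma_\zeta\|^2$. Row $i$ is independent of
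$\gamma^{(i)}$, so the update direction has conditional mean
$\Psi(\gamma^{(i)})$. The projection does not increase the distance to
$\gamma_\zeta$. By~\eqref{eq:monotone} and~\eqref{eq:variance}, for a constant
$c_1$,
\[
 \epsilon_{i+1}\le(1-2/i)\epsilon_i+c_1p/i^2.
\]
Thus $\epsilon_3\le c_1p/4$, and induction gives $\epsilon_i\le c_1p/i$ for
$i\ge3$. The condition on $n$ ensures $n_0\ge2$.

The second half of the block is independent of the final iterate.
By~\eqref{eq:quadratic} and~\eqref{eq:variance}, its average differs from
$S(\zeta)$ by at most $c(p/n_0+\sqrt{K_4/n_0})$ in expected absolute value. By
Markov's inequality, four times this bound is exceeded with probability at most
$1/4$. The blocks are independent, so Hoeffding's inequality bounds the
corresponding probability for the median by
$e^{-J/8}\le\delta/(2N_{\mathrm{grid}})$.

Since $J\le c\log(n/\delta)$, a union bound shows that
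$\max_\zeta|\widehat S(\zeta)-S(\zeta)|$ has the order in~\eqref{eq:rate} with
probability at least $1-\delta/2$. As $S$ is Lipschitz,
restricting~\eqref{eq:representation} to the grid changes it by at most
$cn^{-1/2}$. This term is absorbed because $K_4\ge\kappa^2$. The assumptions
are unchanged when $(Y,T)$ is replaced by $(-Y,-T)$, so the same argument
applies to $\widehat\theta_-$.

\emph{Cost.}
Fix $\alpha^Tx$ at its value at a maximizer. Then $a(x)r(x)$ is affine on the
resulting section of the box and is maximal at a vertex of that section. Such a
vertex lies on an edge of the box. It therefore suffices to maximize a
quadratic on each of at most $m2^{m-1}$ edges. Each row costs $O(p)$ operations
per grid point, and the total is $O(npN_{\mathrm{grid}})=O(pn^{m+3/2})$.\qed

The argument is stable under rounding. Suppose an imputation rule falls short
of the maximum by at most $\epsilon$ in expectation. It then
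satisfies~\eqref{eq:below} up to $\epsilon$, with its own vector $g$.
Comparison with~\eqref{eq:smooth} shows that its mean update is within
$c\sqrt\epsilon$ of $\Psi$. Inverse-polynomial precision therefore suffices.

\subsection{Proof of Corollary~\ref{cor:outer}}
\label{app:outer}

In every row, draw independent centered uniform variables $\xi_D$ and $\xi_Y$
on intervals of lengths $l_D$ and $l_Y$. Replace $a(x)$ and $r(x)$ by
$a(x)+\xi_D$ and $r(x)+\xi_Y$ before maximizing, and call the resulting
function $\widetilde\Lambda$.

Keeping the original maximizer shows that $\widetilde\Lambda\ge\Lambda$. For
the other direction, let $x_0$ be the center of $\Xb$. Then
\[
 \xi_Dr(x)\le\xi_Dr(x_0)+|\xi_D|w_Y/2,\qquad
 \xi_Ya(x)\le\xi_Ya(x_0)+|\xi_Y|w_D/2.
\]
Since $\E|\xi_D|=l_D/4$ and $\E|\xi_Y|=l_Y/4$,
\begin{equation}
 \Lambda\le\widetilde\Lambda\le\Lambda+(l_D\bar w_Y+l_Y\bar w_D)/8.
 \label{eq:sandwich}
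\end{equation}

In Step~1 of Appendix~\ref{app:curvature}, condition on everything except
$\xi_D$, or everything except $\xi_Y$. This allows $h_D=\bar w_Y/l_D$ and
$h_Y=\bar w_D/l_Y$. The choice $l_D=4\bar w_D$, $l_Y=4\bar w_Y$ gives
$\nu=1/4$. For the second statement, keep the given $h_Y$ and take $l_Y=0$ and
$l_D=8h_Y\bar w_Y$, which gives $\nu=8^{-1/2}$. In both cases $\nu+q/2<1$ with
$q=1$, and the last term of~\eqref{eq:sandwich} equals $\varepsilon$.

The added noise is bounded, and an imputation that depends on it still defines
a law in $\Padm$. Hence Proposition~\ref{prop:saddle} and
Appendix~\ref{app:upper} apply to $\widetilde\Lambda$ and its saddle value
$\widetilde S$, with a larger $\rho$ and larger constants. The lower bound in
Appendix~\ref{app:representation} is unchanged. In the upper bound, apply the
first minimax step to $\widetilde\Lambda$ and then use~\eqref{eq:sandwich}.
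This gives $\min_\alpha\widetilde S\le V_t+\varepsilon$. With $\widetilde S$
in place of $S$, the right side of~\eqref{eq:representation} therefore lies in
$[\theta_+,\theta_++\varepsilon/\kappa]$. The lower endpoint is symmetric.\qed

\section{Proofs for the Hardness Results}
\label{app:hard}

\subsection{A subspace problem}

An instance of 2-2 set splitting is a list of four-element subsets of
$\{1,\ldots,N\}$. A sign vector satisfies a set if its entries on that set sum
to zero. We use the following result \citep[Lemma~3.2]{SZ2022}, which builds on
\citet{Guruswami2004}. For some $\epsilon_1>0$, and with every element in at
most three sets, it is NP-hard to distinguish satisfiable instances from those
in which every sign vector fails at least a fraction $\epsilon_1$ of the sets.

Delete unused elements, so that the number of sets lies between $N/4$ and
$3N/4$. Let $A$ be the incidence matrix, let $\mathcal N=\ker A$, and let $\Pi$
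be the orthogonal projection on $\mathcal N$. Then $\dim\mathcal N\ge N/4$ and
$\norm A_{\mathrm{op}}^2\le12$. Write $\langle f,g\rangle_N=N^{-1}f^Tg$, with
norm $\norm\cdot_N$. Each failed set contributes at least $4$ to
$\norm{A\sigma}^2$. With $\epsilon_0=\epsilon_1/12$, it is therefore NP-hard to
distinguish
\begin{description}
\item[YES:] $\mathcal N$ contains a vector in $\{-1,1\}^N$;
\item[NO:] $\norm{\sigma-\Pi\sigma}_N^2\ge\epsilon_0$ for every
$\sigma\in\{-1,1\}^N$.
\end{description}

The laws below are built from discrete and uniform variables by rational
affine maps. Polynomially many digits of their observations can thus be
simulated in polynomial time, up to negligible error in total variation.

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\emph{Step 1: the law.}
Choose a rational $q_0\in(0,q)$ with $\nu+q_0/2>1$. As $k$ increases from $1$,
the quantity
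\[
 \lambda=\frac{q_0(k+1)^2}{4k}=\nu_0+\frac{q_0}2,
 \qquad\text{where }\nu_0=\frac{q_0}4\Bigl(k+\frac1k\Bigr),
\]
increases continuously from $q_0<1$ to infinity. Fix a rational $k>1$ with
$1<\lambda<2$ and $\nu_0<\nu$.

Let $p=\dim\mathcal N$. By Gram--Schmidt orthogonalization and scaling by
powers of two, compute a rational orthogonal basis $b_1,\ldots,b_p$ of
$\mathcal N$ with $1\le\norm{b_l}_N^2<4$. Draw $i$ uniformly from
$\{1,\ldots,N\}$ and set $C=(b_{1,i},\ldots,b_{p,i})$. Then
\[
 I\preceq\E[CC^T]\preceq4I,\qquad\norm C^2\le4N\Pi_{ii}\le16p.
\]
Least-squares projection on $C$ acts as $\Pi$ on functions of $i$.

Let $B$ and $H$ be large integers, to be chosen in this order and independently
of the instance. Let $U$ and $V$ be independent and uniform on $[-1,1]$.
Independently of $i$, generate one of three types of row.
\begin{itemize}
\item With probability $1-q_0$, the row is complete. The vector $X$ is uniform
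on $\{-H,H\}^m$ and independent of $U$, and
\[
 D=kX_1+X_2+HU,\qquad Y=-X_1-kX_2.
\]
\item With probability $q_0/2$, the row has type 1. The entry $X_1$ is missing,
the other entries of $X$ are zero, and
\[
 D=k(BV+U),\qquad Y=BV-U.
\]
\item With probability $q_0/2$, the row has type 2. The entry $X_2$ is missing,
the other entries of $X$ are zero, and
\[
 D=BV+U,\qquad Y=k(BV-U).
\]
\end{itemize}
Missing entries lie in $[-1,1]$. We may let completions depend on the latent
index $i$, since this yields the same laws of $(O,X)$.

The variables $D$, $Y$ and $X$ are bounded and $\norm C^2\le16p$, which gives
the upper bounds in Assumption~\ref{ass:moments}. On complete rows, $U$, $C$
and $X$ are mutually orthogonal with second moments bounded below, which gives
the lower bound. The constants $\kappa$ and $K$ do not depend on the instance.

\emph{Step 2: the coefficient under a completion.}
In this step, $O(\cdot)$ is uniform over instances, completions and large $H$,
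for fixed $B$. Let $\alpha^0=(k,1,0,\ldots,0)$ and
$\beta^0=(-1,-k,0,\ldots,0)$, and put
\[
 \widetilde D=D-X^T\alpha^0,\qquad\widetilde Y=Y-X^T\beta^0.
\]
On a row of type $j$, put $e=X_j-U$. On the three types of row,
$(\widetilde D,\widetilde Y)$ equals
\[
 (HU,\ 0),\qquad(k(BV-e),\ BV+e),\qquad(BV-e,\ k(BV+e)).
\]
Let $\E_j$ denote expectation under $P$ given type $j$, and let
$f_j(i)=\E_j[e\mid i]\in[-1,1]$. Then
\[
 \E_P[\widetilde D\mid i]=-\frac{q_0}2(kf_1+f_2)(i),\qquad
 \E_P[\widetilde Y\mid i]=\frac{q_0}2(f_1+kf_2)(i).
\]
The residuals of $\widetilde D$ and $\widetilde Y$ after projection on $C$
therefore have inner product
\begin{equation}
\begin{aligned}
 Q(P)={}&\frac{q_0kB^2}3-\frac{q_0k}2\bigl(\E_1[e^2]+\E_2[e^2]\bigr)\\
 &+\frac{q_0^2}4\bigl\langle\Pi(kf_1+f_2),\,\Pi(f_1+kf_2)\bigr\rangle_N.
\end{aligned}
\label{eq:Q}
\end{equation}

Let $X'$ be the residual of $X$ after projection on $C$. Since $\E_P[X\mid i]$
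is bounded, $\E_P[X'X'^T]\succeq\{(1-q_0)H^2-O(1)\}I$. Complete rows contribute
nothing to $\E_P[X\widetilde D]$ or $\E_P[X\widetilde Y]$, so
$\E_P[X'\widetilde D]$ and $\E_P[X'\widetilde Y]$ are $O(1)$. The coefficients
of $X$ in the regressions of $\widetilde D$ and $\widetilde Y$ on $(C,X)$ are
thus $O(H^{-2})$. It follows that
\[
 \theta(P)s(P)=Q(P)+O(H^{-2}),\qquad s(P)=(1-q_0)H^2/3+O(1).
\]
As $Q(P)=O(1)$, we obtain
\begin{equation}
 \tfrac13(1-q_0)H^2\,\theta(P)=Q(P)+O(H^{-2}).
 \label{eq:thetaQ}
\end{equation}
Also, $\theta(P)$, $\alpha(P)-\alpha^0$ and $\beta(P)-\beta^0$ are all
$O(H^{-2})$. For large $H$, Assumption~\ref{ass:ranges} therefore holds with
\[
 T=[-1/B,1/B],\qquad\bar\alpha_j=|\alpha_j^0|+1/B,\qquad
 \bar\beta_j=|\beta_j^0|+1/B.
\]

\emph{Step 3: the noise level.}
Consider a uniform point of a planar convex body. The expected supremum of the
conditional density of one coordinate given the other equals the length of the
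projection on the conditioning axis, divided by the area.

On each incomplete type, $(D,Y)$ and $(D,Y-tD)$ are uniform on parallelograms
of area $8kB$. As $B\to\infty$, we obtain the following limits, uniformly in
$t\in T$.
\[
\begin{array}{c|cccc}
 &\E_j[L_Y]&w_D&\E_j[L_{D,t}]&w_Y\\\hline
 \text{type }1&1/4&2k&1/(4k)&2\\
 \text{type }2&1/(4k)&2&1/4&2k
\end{array}
\]
The variables $L_Yw_D$ and $L_{D,t}w_Y$ are independent of $C$. Hence
$\Eb[L_Yw_D]$ and $\Eb[L_{D,t}w_Y]$ both tend to
$(q_0/2)\{k/2+1/(2k)\}=\nu_0<\nu$. Neither depends on $H$. Since
$\Eb[\chi]=q_0$, we can fix $B$ so that Assumption~\ref{ass:noise} holds with
$h_D=h_Y=\nu$.

\emph{Step 4: reduction to a double well.}
For $y\in[-1,1]$, let $\psi(y)$ be the least value of $\E[e^2]$ subject to
$\E[e]=y$ and $|U+e|\le1$. The function $\psi$ is even. For $z\in[0,2]$, the
choice $e=\min(z,1-U)$ minimizes $e^2-2ze$ pointwise. It is therefore optimal
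for its own mean, and
\[
 y=z-z^2/4,\qquad\psi(y)=z^2-z^3/3,\qquad\psi'(y)=2z.
\]
As $z$ runs over $[0,2]$, the mean $y$ increases from $0$ to $1$. In
particular, $\psi$ is convex.

Put $f=(f_1+f_2)/2$. By convexity,
$\tfrac12(\E_1[e^2]+\E_2[e^2])\ge N^{-1}\sum_i\psi(f(i))$. The inequality
$\langle g,g'\rangle_N\le\norm{g+g'}_N^2/4$ bounds the inner product
in~\eqref{eq:Q} by $(k+1)^2\norm{\Pi f}_N^2$. For any $f\in[-1,1]^N$, both
bounds are attained by taking $f_1=f_2=f$ and the optimal $e$. With
$\varphi(y)=\lambda y^2-\psi(y)$, this gives
\begin{equation}
 \sup_PQ(P)=q_0k\Bigl(\frac{B^2}3+\Omega\Bigr),\qquad
 \Omega=\max_{f\in[-1,1]^N}
 \Bigl\{\frac1N\sum_i\varphi(f(i))-\lambda\norm{f-\Pi f}_N^2\Bigr\}.
 \label{eq:Omega}
\end{equation}

For $y\ge0$,
\[
 \varphi'(y)=\tfrac12\lambda z(z_0-z),\qquad z_0=4(1-1/\lambda)\in(0,2).
\]
Here $z_0>0$ because $\lambda=\nu_0+q_0/2>1$. So $\varphi$ has exactly two
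maximizers, $\pm y_0$, where $y_0=z_0-z_0^2/4\in(0,1)$, and
$\varphi''(y_0)<0$. By compactness, there is $c_0\in(0,1]$ such that
\[
 \varphi(y_0)-\varphi(y)\ge c_0(|y|-y_0)^2\qquad\text{for }|y|\le1.
\]

\emph{Step 5: the gap.}
In the YES case, take $f=y_0\sigma$ for a sign vector $\sigma\in\mathcal N$.
This gives $\Omega=\varphi(y_0)$. In the NO case, take any $f$ and let $\sigma$
be its vector of signs, with either sign at a zero. The objective
in~\eqref{eq:Omega} falls short of $\varphi(y_0)$ by at least
\[
 c_0\bigl(\norm{f-y_0\sigma}_N^2+\norm{f-\Pi f}_N^2\bigr)
 \ge\frac{c_0}2\norm{y_0\sigma-\Pi f}_N^2\ge\frac{c_0y_0^2\epsilon_0}2.
\]
Thus $\sup_PQ(P)$ takes a fixed value in the YES case and is smaller by at
least $g_0=q_0kc_0y_0^2\epsilon_0/2$ in the NO case.

Fix $H$ so large that Step~2 applies and the error in~\eqref{eq:thetaQ} is at
most $g_0/4$. There are then a rational $\theta_1$ and an $\eta>0$, independent
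of the instance, such that $\theta_+>\theta_1+\eta$ in the YES case and
$\theta_+<\theta_1-\eta$ in the NO case. Run the estimator on simulated
observations and compare its output with $\theta_1$. This solves the subspace
problem in randomized polynomial time with bounded error.\qed

\begin{remark}[Including an intercept]
Replace $\mathcal N$ by $\{(f,-f):f\in\mathcal N\}$, which has the same gap and
is orthogonal to constants. Mix the law in equal proportions with complete rows
having $C=0$, and append a constant to $C$. Apart from constant factors, the
only change is an extra term $(\lambda/2)\bar f^2$ in the objective
of~\eqref{eq:Omega}, where $\bar f$ is the mean of $f$. Since
$\bar f^2\le\norm{f-\Pi f}_N^2$, the gap persists.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:many}}
\label{app:many}

Fix a rational $q_0\in(0,q)$, and take $m=N$ and $C=1$. Let $(D,Y)$ be uniform
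on $[-1,1]^2$ and independent of $\Xb$. With probability $1-q_0$, the row is
complete and $X=(I-\Pi/2)\xi$, where $\xi$ is a uniform sign vector. With
probability $q_0/m$ for each $j$, the entry $X_j$ is missing in $[-1,1]$ and
the other entries are zero. Assumption~\ref{ass:moments} holds with constants
independent of $m$.

Under every completion, $\operatorname{Cov}_P(X)=\Sigma_0+O(1/m)$ in operator
norm, where
\[
 \Sigma_0^{-1}=(I+3\Pi)/(1-q_0).
\]
The entries of $g=\E_P[XD]$ and $g'=\E_P[XY]$ are at most $1/m$ in absolute
value. Hence $s(P)=1/3+O(1/m)$ and
\[
 \theta(P)=-3g^T\Sigma_0^{-1}g'+O(m^{-2}).
\]
Moreover, $\theta(P)$, $\alpha(P)$ and $\beta(P)$ have norm $O(m^{-1/2})$. The
ranges can thus be chosen so that $w_D$ and $w_Y$ are $O(m^{-1/2})$. The
expected suprema of the conditional densities are bounded, so
Assumption~\ref{ass:noise} holds for all large $m$. Smaller instances can be
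solved by enumeration.

We have
\[
 -g^T\Sigma_0^{-1}g'\le\tfrac14(g-g')^T\Sigma_0^{-1}(g-g'),\qquad
 |g_j-g_j'|\le\frac{q_0}m\E|D-Y|=\frac{2q_0}{3m}.
\]
The convex quadratic on the right is maximal at a vertex of this cube. The
imputation $X_j=\sigma_j\operatorname{sign}(D-Y)$ gives
$g=-g'=q_0\sigma/(3m)$, so it attains the bound at the vertex with signs
$\sigma$. Therefore
\[
 \theta_+=\frac{q_0^2}{3(1-q_0)m}
 \Bigl(4-3\min_{\sigma\in\{-1,1\}^N}\norm{\sigma-\Pi\sigma}_N^2\Bigr)
 +O(m^{-2}).
\]
Accuracy $\eta=c/m$, for a small constant $c$, distinguishes the YES and NO
cases.\qed

\begin{thebibliography}{99}

\bibitem[Battey and Cox(2023)]{BC2023}
Battey, H.~S. and Cox, D.~R. (2023). Missing observations in regression: a
conditional approach. \emph{Royal Society Open Science} 10, 220267.

\bibitem[Beresteanu and Molinari(2008)]{BM2008}
Beresteanu, A. and Molinari, F. (2008). Asymptotic properties for a class of
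partially identified models. \emph{Econometrica} 76, 763--814.

\bibitem[Beresteanu et~al.(2011)]{BMM2011}
Beresteanu, A., Molchanov, I. and Molinari, F. (2011). Sharp identification
regions in models with convex moment predictions. \emph{Econometrica} 79,
1785--1821.

\bibitem[\v{C}ern\'y et~al.(2013)]{CAH2013}
\v{C}ern\'y, M., Antoch, J. and Hlad\'ik, M. (2013). On the possibilistic
approach to linear regression models involving uncertain, indeterminate or
interval data. \emph{Information Sciences} 244, 26--47.

\bibitem[Dunias(2026)]{Dunias2026}
Dunias, H. (2026). Finite-sample Hausdorff bounds and Hadamard sensitivity for
regressions with MNAR covariates. arXiv:2609.17456.

\bibitem[Fankhauser and Peled(2026)]{FP2026}
Fankhauser, M. and Peled, G. (2026). Sharp identification for regressions with
interval-observed and missing covariates. arXiv:2611.03345.

\bibitem[Grimmer et~al.(2023)]{Grimmer2023}
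Grimmer, B., Lu, H., Worah, P. and Mirrokni, V. (2023). The landscape of the
proximal point method for nonconvex--nonconcave minimax optimization.
\emph{Mathematical Programming} 201, 373--407.

\bibitem[Guruswami(2004)]{Guruswami2004}
Guruswami, V. (2004). Inapproximability results for set splitting and
satisfiability problems with no mixed clauses. \emph{Algorithmica} 38,
451--469.

\bibitem[Horowitz and Manski(2006)]{HM2006}
Horowitz, J.~L. and Manski, C.~F. (2006). Identification and estimation of
statistical functionals using incomplete data. \emph{Journal of Econometrics}
132, 445--459.

\bibitem[Horowitz et~al.(2003)]{HMPS2003}
Horowitz, J.~L., Manski, C.~F., Ponomareva, M. and Stoye, J. (2003).
Computation of bounds on population parameters when the data are incomplete.
\emph{Reliable Computing} 9, 419--440.

\bibitem[Nemirovski et~al.(2009)]{NJLS2009}
Nemirovski, A., Juditsky, A., Lan, G. and Shapiro, A. (2009). Robust stochastic
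approximation approach to stochastic programming. \emph{SIAM Journal on
Optimization} 19, 1574--1609.

\bibitem[Rockafellar(1970)]{Rockafellar1970}
Rockafellar, R.~T. (1970). \emph{Convex Analysis}. Princeton University Press.

\bibitem[Schollmeyer(2021)]{Schollmeyer2021}
Schollmeyer, G. (2021). Computing simple bounds for regression estimates for
linear regression with interval-valued covariates. \emph{Proceedings of Machine
Learning Research} 147, 273--279.

\bibitem[Sion(1958)]{Sion1958}
Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of
Mathematics} 8, 171--176.

\bibitem[Sly(2010)]{Sly2010}
Sly, A. (2010). Computational transition at the uniqueness threshold.
\emph{Proceedings of the 51st IEEE Symposium on Foundations of Computer
Science}, 287--296.

\bibitem[Spielman and Teng(2004)]{ST2004}
Spielman, D.~A. and Teng, S.-H. (2004). Smoothed analysis of algorithms: why
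the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}
51, 385--463.

\bibitem[Spielman and Zhang(2022)]{SZ2022}
Spielman, D.~A. and Zhang, P. (2022). Hardness results for Weaver's discrepancy
problem. \emph{APPROX/RANDOM 2022}. Numbering as in arXiv:2205.01482.

\bibitem[Verchand et~al.(2026)]{Verchand2026}
Verchand, K.~A., Pensia, A., Haque, S. and Kuditipudi, R. (2026).
High-dimensional estimation with missing data: statistical and computational
limits. arXiv:2603.16712.

\end{thebibliography}
\end{document}
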